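\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\law}{\overset{law}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\begin{center}
{\Large\textbf{Least squares for fractional Ornstein--Uhlenbeck\\[3pt]
processes with periodic mean: an elementary proof}}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bajja, Es-Sebaiy and Viitasaari proved that the least squares estimator of the
drift of a fractional Ornstein--Uhlenbeck process with periodic mean, of the
first or of the second kind, is strongly consistent and asymptotically normal.
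We give a short proof of their four theorems, based on one covariance bound that
holds for both kinds. It uses no ergodic theory, no hypercontractivity, no
fourth moment theorem and no result on the model without periodic mean. It
covers all $\alpha>0$ and $\frac12<H<1$, so it also removes the restriction
$H<\frac34$ from their limit theorem for the first kind. Two slips in the
printed limit matrices are corrected.
\end{abstract}

\noindent\textbf{Keywords:} Fractional Ornstein--Uhlenbeck processes; Periodic
mean; Least squares estimator; Gaussian quadratic forms.

\section{Introduction}

Let $X$ solve the Langevin equation with periodic forcing
\begin{equation}\label{sde}
dX_t=\big(L(t)-\alpha X_t\big)dt+dG_t,\qquad X_0=0,\qquad
L=\sum_{i=1}^p\mu_i\varphi_i .
\end{equation}
The known functions $\varphi_i$ are measurable, bounded, $1$-periodic and
orthonormal in $L^2[0,1]$. The parameter
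$\theta=(\mu_1,\ldots,\mu_p,\alpha)^\top$, with $\alpha>0$, is to be estimated.
Fix $\frac12<H<1$ and let $B^H$ be a fractional Brownian motion (fBm) of index
$H$. One calls $X$ a fractional Ornstein--Uhlenbeck process (fOU) with periodic
mean, of the first kind if $G=B^H$, and of the second kind if $G$ is the process
\[
Y^{(1)}_t=\int_0^te^{-s}dB^H_{a_s},\qquad a_s=He^{s/H},
\]
of Kaarakka and Salminen \cite{KS}.

For $L=0$, the least squares estimator (LSE) was studied in \cite{HN,HNZ} for
the first kind, in \cite{AM} for the second kind, and in \cite{CZ} for a class
of more general Gaussian noises. For the periodic model, Dehling, Franke and
Woerner \cite{DFW} considered the LSE $Q_n^{-1}P_n$, $n\in\mathbb N$, where
\[
\Phi_t=\big(\varphi_1(t),\ldots,\varphi_p(t),-X_t\big)^\top,\qquad
Q_n=\int_0^n\Phi_t\Phi_t^\top dt,\qquad P_n=\int_0^n\Phi_t\,dX_t .
\]
As in \cite{DFW,BEV}, the integral against the noise in $P_n$ is a Skorohod
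integral, that is,
\begin{equation}\label{PQR}
P_n=Q_n\theta+R_n,\qquad R_n=\int_0^n\Phi_t\,\delta G_t .
\end{equation}
We denote the LSE by $\widehat\theta_n$, or by $\widetilde\theta_n$ when
$G=Y^{(1)}$. Bajja, Es-Sebaiy and Viitasaari \cite{BEV}, extending \cite{DFW},
obtained the following results.
\begin{itemize}
\item For the first kind, $\widehat\theta_n\to\theta$ almost surely, and if
$H<\frac34$ then $n^{1-H}(\widehat\theta_n-\theta)$ has a normal limit law
\cite[Theorems 1 and 3]{BEV}.
\item For the second kind, $\widetilde\theta_n\to\theta$ almost surely, and
$\sqrt n(\widetilde\theta_n-\theta)$ has a normal limit law
\cite[Theorems 5 and 8]{BEV}.
\end{itemize}

Their proofs treat the two kinds separately. The first needs the ergodicity of
the stationary fOU \cite{CKM}, the limit of $nQ_n^{-1}$ from \cite{DFW} and the
variance asymptotics of \cite{HN}. The second needs another ergodicity result
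\cite{KS}, hypercontractivity, the Peccati--Tudor theorem \cite{PT}, and the
Volterra representation and central limit theorem of \cite{AM}. The closest later
work that we know is that of Shevchenko and Tudor \cite{ST}, who treat Rosenblatt
noise for all $\frac12<H<1$. They use moment inequalities for Skorohod integrals,
and they too import a strong law and variance asymptotics from the model with
$L=0$.

We prove all four theorems without any of these inputs. Both noises have a
positive covariance kernel bounded by $|t|^{2H-2}$, and the covariance of the
centered solution $Z$ inherits this bound. Up to a negligible term, all that is
not Gaussian in $Q_n$ and $R_n$ is the single increasing sequence
$\int_0^nZ_t^2dt$. Its variance and its monotonicity give strong consistency for
both kinds at once. Its fluctuations do not affect the limit law for the first
kind. For the second kind they are handled, jointly with the Gaussian part, by a
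one-dimensional Gaussian integral.

The individual devices are known. The identity \eqref{ito} below occurs in
various forms in \cite{HN,AM,BEV}, and we derive it from the kernel identity in
\cite[proof of Theorem 3.1]{AV}. The power decay of the fOU covariance is in
\cite{CKM}. High moments and self-similarity are applied to the linear terms in
\cite[Propositions 1 and 6]{ST}. Interpolating a subsequence by monotonicity (as
in \cite{E}), Fej\'er's averaging lemma and the Kac--Siegert diagonalization
\cite{KaS} are classical. What we contribute is the observation that these steps
suffice, each with a proof of a few lines. The range $H\geq\frac34$, left open in
\cite[Remark 4]{BEV}, needs no extra argument here. It could also be reached
through \cite{HNZ}, as is done in \cite{ST} for Rosenblatt noise.

Section 2 proves strong consistency under a hypothesis that covers both noises,
and then asymptotic normality for the first kind. Section 3 deals with the second
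kind. The Appendix recalls the double Skorohod integral and proves two short
lemmas.

\section{LSE for fOU of the first kind with periodic mean}

Let $G$ be a continuous centered Gaussian process with $G_0=0$, whose Wiener
integrals of bounded measurable functions satisfy
\begin{equation}\label{iso}
E\Big[\int_0^nf\,dG\int_0^ng\,dG\Big]=\int_0^n\!\!\int_0^nf(s)g(t)\,r(t-s)\,ds\,dt,
\end{equation}
where $r$ is an even function such that
\begin{equation}\label{hyp}
0<r(t)\leq|t|^{2H-2},\qquad t\neq0 .
\end{equation}
For $G=B^H$ this holds with $r(t)=H(2H-1)|t|^{2H-2}$. The letter $C$ denotes
constants that do not depend on the time variables.

The solution of \eqref{sde} is $X_t=\tilde h(t)-e^{-\alpha t}\tilde h(0)+Z_t$,
where
\[
\tilde h(t)=\int_0^\infty e^{-\alpha u}L(t-u)\,du,\qquad
Z_t=\int_0^te^{-\alpha(t-s)}dG_s .
\]
Put $\psi=(\varphi_1,\ldots,\varphi_p,-\tilde h)^\top$ and
$\ee=(0,\ldots,0,1)^\top$. Then $\psi$ is bounded and $1$-periodic, and
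\begin{equation}\label{Phi}
\Phi_t=\psi(t)+e^{-\alpha t}\tilde h(0)\,\ee-Z_t\,\ee .
\end{equation}
By \eqref{iso}, the covariance of $Z$ is
\[
c(s,t):=E[Z_sZ_t]=\int_0^s\!\!\int_0^te^{-\alpha(u+v)}r(t-s+u-v)\,dv\,du .
\]
We compare it with the integral over the whole quadrant,
\[
\rho(t):=\int_0^\infty\!\!\int_0^\infty e^{-\alpha(u+v)}r(t+u-v)\,dv\,du=(k*r)(t),
\qquad k(u):=\frac{e^{-\alpha|u|}}{2\alpha}.
\]

\begin{lemma}\label{cov}
For every $t\in\R$ we have $c(s,s+t)\to\rho(t)$ as $s\to\infty$. Moreover,
\begin{equation}\label{bound}
0\leq c(s,t)\leq\rho(t-s)\leq C\min\big(1,|t-s|^{2H-2}\big),\qquad s,t\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Everything except the last inequality follows from $r\geq0$ and monotone
convergence. By \eqref{hyp}, $r$ is the sum of an integrable and a bounded
function. Its convolution with a bounded integrable function is therefore
bounded, and in particular $\rho$ is bounded. Let $\beta=2-2H\in(0,1)$. From
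$|t|^\beta\leq|u|^\beta+|t-u|^\beta$ and \eqref{hyp} we get
\[
|t|^\beta\rho(t)\leq\int_\R|u|^\beta k(u)\,r(t-u)\,du+\int_\R k(u)\,du,
\]
which is bounded for the same reason.
\end{proof}

Next set $V_n:=\int_0^n(Z_t^2-EZ_t^2)\,dt$. Since $Z$ is centered Gaussian,
\begin{equation}\label{varV}
EV_n^2=2\int_0^n\!\!\int_0^nc(s,t)^2\,ds\,dt .
\end{equation}
Lemma \ref{itolemma} in the Appendix gives
\begin{equation}\label{ito}
\int_0^nZ_t\,\delta G_t=\alpha V_n+\tfrac12\big(Z_n^2-EZ_n^2\big).
\end{equation}
Together with \eqref{Phi}, this yields
\begin{equation}\label{R}
R_n=\int_0^n\psi\,dG-(\alpha V_n+\varepsilon_n)\,\ee,\qquad
\sup_nE\varepsilon_n^2<\infty .
\end{equation}
Indeed,
$\varepsilon_n=\frac12(Z_n^2-EZ_n^2)-\tilde h(0)\int_0^ne^{-\alpha t}dG_t$, and
both $Z_n$ and $\int_0^ne^{-\alpha t}dG_t$ are centered Gaussian with variance
$c(n,n)\leq\rho(0)$.

Finally, let $\Lambda=\big(\int_0^1\varphi_i\tilde h\,dt\big)_{1\leq i\leq p}$
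and $\gamma^{-1}=\int_0^1\tilde h^2dt+\rho(0)-|\Lambda|^2$. Bessel's inequality
gives $\gamma^{-1}\geq\rho(0)>0$. Block multiplication shows that
\[
Q:=\int_0^1\psi\psi^\top dt+\rho(0)\,\ee\ee^\top
=\begin{pmatrix}I_p&-\Lambda\\-\Lambda^\top&\gamma^{-1}+|\Lambda|^2\end{pmatrix}
\]
has the inverse
\begin{equation}\label{M}
M:=\begin{pmatrix}I_p+\gamma\Lambda\Lambda^\top&\gamma\Lambda\\
\gamma\Lambda^\top&\gamma\end{pmatrix}.
\end{equation}
The noise enters $M$ only through
$\rho(0)=\alpha^{-1}\int_0^\infty e^{-\alpha u}r(u)\,du$. For $G=B^H$ this number
is $\alpha^{-2H}H\Gamma(2H)$.

\begin{theorem}\label{consistency}
Let $\frac12<H<1$ and let $G$ satisfy \eqref{iso} and \eqref{hyp}, as $B^H$ does.
Then, almost surely, $Q_n$ is invertible for large $n$, $nQ_n^{-1}\to M$, and
\[
\widehat\theta_n\longrightarrow\theta .
\]
\end{theorem}

\begin{proof}
By \eqref{Phi}, $\Phi_t=m(t)-Z_t\ee$, where $m$ is deterministic and bounded and
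$m(t)-\psi(t)\to0$. Expanding $\Phi_t\Phi_t^\top$ and applying Proposition
\ref{slln} below, we obtain $Q_n/n\to Q$ almost surely. The same proposition
applied to \eqref{R} gives $R_n/n\to0$ almost surely; here $\varepsilon_n/n\to0$
because $\sum_nE\varepsilon_n^2/n^2<\infty$. By \eqref{PQR},
$\widehat\theta_n-\theta=(Q_n/n)^{-1}(R_n/n)\to0$.
\end{proof}

\begin{proposition}\label{slln}
For every bounded measurable $f$, almost surely,
\[
\frac1n\int_0^nf\,dG\to0,\qquad\frac1n\int_0^nf(t)Z_t\,dt\to0,\qquad
\frac{V_n}n\to0,\qquad\frac1n\int_0^nZ_t^2\,dt\to\rho(0).
\]
\end{proposition}

\begin{proof}
The first three variables are centered. By \eqref{iso}, \eqref{hyp},
\eqref{bound} and \eqref{varV}, their variances are at most
\[
\frac C{n^2}\int_0^n\!\!\int_0^n|t-s|^{2H-2}ds\,dt=O(n^{-\beta}),\qquad\beta=2-2H .
\]
Fix an integer $q>1/\beta$. The first two variables are Gaussian, so their
moments of order $2q$ are $O(n^{-q\beta})$. This is summable, which proves the
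first two limits.

Likewise $\sum_jE(V_{j^q}/j^q)^2<\infty$, so the third limit holds along $n=j^q$.
Since $EZ_t^2\to\rho(0)$, the third and fourth limits are equivalent along any
subsequence. But $A_n:=\int_0^nZ_t^2dt$ is nondecreasing, so
\[
\frac{A_{j^q}}{(j+1)^q}\leq\frac{A_n}n\leq\frac{A_{(j+1)^q}}{j^q}
\qquad\text{for }j^q\leq n\leq(j+1)^q,
\]
and both bounds tend to $\rho(0)$.
\end{proof}

We turn to the limit law.

\begin{theorem}\label{clt1}
Let $G=B^H$ with $\frac12<H<1$, and put $w=\int_0^1\psi\,dt$. Then
\[
n^{1-H}\big(\widehat\theta_n-\theta\big)\law\mathcal N\big(0,M^\top\Sigma M\big),
\qquad\Sigma:=ww^\top .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{consistency} and Slutsky's lemma, we have to show that
$n^{-H}R_n\law\mathcal N(0,\Sigma)$. By \eqref{bound}, $\rho$ is bounded and
$\rho(t)^2=o(t^{2H-2})$ as $t\to\infty$. As $H>\frac12$, it follows that
\[
EV_n^2\leq4n\int_0^n\rho(t)^2dt=o(n^{2H}).
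\]
So only the Gaussian term of \eqref{R} matters. Since $r$ is homogeneous of
degree $2H-2$, the covariance matrix of $n^{-H}\int_0^n\psi\,dB^H$ is
\[
\int_0^1\!\!\int_0^1\psi(ns)\psi(nt)^\top K(s,t)\,ds\,dt,\qquad K(s,t)=r(t-s).
\]
For any $K\in L^1([0,1]^2)$, this integral tends to $ww^\top\iint K$. Indeed, if
$K$ is the indicator of a rectangle, the integral factorizes, and
$\int_a^b\psi(ns)\,ds\to(b-a)w$ by periodicity. The general case follows because
$\psi$ is bounded and such indicators span a dense subspace of $L^1$. In our case
$\iint K=E(B_1^H)^2=1$.
\end{proof}

\begin{remark}\label{slips}
Our matrices differ in two places from those printed in the arXiv version of
\cite{BEV}.

(i) The limit of $nQ_n^{-1}$ is displayed there, for both kinds, with
off-diagonal blocks of the opposite sign, as it is in \cite{DFW}. That matrix is
the inverse of $Q$ only if $\Lambda=0$. The block inverse with the sign of
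\eqref{M} also appears in \cite[proof of Proposition 3.2]{SW}.

(ii) In the statement of \cite[Theorem 3]{BEV}, the double integrals in the last
row and column of $\Sigma$ carry an extra weight $H(2H-1)|t-s|^{2H-2}$. The
computation in the proof of that theorem gives $ww^\top$, as ours does. The weight
cannot be kept: if $p=1$, $\varphi_1(t)=\sqrt2\cos2\pi t$ and $\mu_1\neq0$, then
$w=0$, whereas the weighted corner entry is $E(\int_0^1\tilde h\,dB^H)^2>0$.
\end{remark}

\section{LSE for fOU of the second kind with periodic mean}

Now let $G=Y^{(1)}$. The substitution $u=a_s$ turns $\int f\,dY^{(1)}$ into a
Wiener integral against $B^H$. Applying \eqref{iso} for $B^H$ and substituting
back, we obtain the covariance kernel (compare \cite{KS,BEV})
\[
H(2H-1)\,e^{-s-t}\,|a_t-a_s|^{2H-2}\,a_s'a_t' .
\]
Here $a_s'a_t'=e^{(s+t)/H}$ and $a_t-a_s=2He^{(s+t)/(2H)}\sinh\frac{t-s}{2H}$, so
the exponential factors cancel. Thus $Y^{(1)}$ satisfies \eqref{iso} with
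\begin{equation}\label{r2}
r(t)=H(2H-1)\Big|2H\sinh\frac t{2H}\Big|^{2H-2}.
\end{equation}
We keep the notation of Section 2 for this noise, except that we write
$\overline M$ for the matrix \eqref{M}. With $\mathrm B$ the Beta function, the
substitution $y=e^{-u/H}$ gives
\[
\rho(0)=\frac1\alpha\int_0^\infty e^{-\alpha u}r(u)\,du
=\frac{(2H-1)H^{2H}}\alpha\,\mathrm B\big((\alpha-1)H+1,\,2H-1\big).
\]

\begin{theorem}\label{consistency2}
Let $G=Y^{(1)}$ with $\frac12<H<1$. Then, almost surely,
$nQ_n^{-1}\to\overline M$ and
\[
\widetilde\theta_n\longrightarrow\theta .
\]
\end{theorem}

\begin{proof}
Since $|\sinh x|\geq|x|$, the kernel \eqref{r2} satisfies \eqref{hyp}. Hence
Theorem \ref{consistency} applies.
\end{proof}

The kernel \eqref{r2} decays exponentially, so it is integrable over $\R$. Then
$\rho=k*r$ is integrable too, and being bounded it is square integrable. The
limit law requires nothing more.

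\begin{theorem}\label{clt2}
Let $G=Y^{(1)}$ with $\frac12<H<1$. Then
\[
\sqrt n\big(\widetilde\theta_n-\theta\big)\law
\mathcal N\big(0,\overline M^\top\overline\Sigma\,\overline M\big),
\]
where
\[
\overline\Sigma:=\int_0^1\!\!\int_0^1\psi(s)\psi(t)^\top
\sum_{j\in\mathbb Z}r(t-s+j)\,ds\,dt+\sigma^2\ee\ee^\top,\qquad
\sigma^2:=2\alpha^2\int_\R\rho(t)^2dt .
\]
\end{theorem}

\begin{proof}
For a bounded measurable $1$-periodic function $f$ and $b\in\R$, put
\[
F_n=\frac1{\sqrt n}\Big(\int_0^nf\,dG+bV_n\Big).
\]
The two terms are uncorrelated, since centered Gaussian variables have vanishing
joint moments of odd order. Cutting $[0,n]^2$ into unit squares in \eqref{iso},
and changing variables in \eqref{varV}, we get
\begin{align*}
EF_n^2={}&\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\int_0^1\!\!\int_0^1f(s)f(t)\,r(t-s+j)\,ds\,dt\\
&+2b^2\int_0^1\!\!\int_{-ny}^{n(1-y)}c(ny,ny+t)^2\,dt\,dy .
\end{align*}
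Dominated convergence applies to the first line because $r\in L^1(\R)$. It
applies to the second because, by Lemma \ref{cov}, the integrand is at most
$\rho(t)^2$ and tends to it. Hence
\[
EF_n^2\longrightarrow v:=\int_0^1\!\!\int_0^1f(s)f(t)\sum_{j\in\mathbb Z}r(t-s+j)\,ds\,dt
+2b^2\int_\R\rho(t)^2dt .
\]
Lemma \ref{cf} in the Appendix, with $\ell=\int_\R\rho\,dt$, now gives
\[
Ee^{iF_n}=\exp\big(-\tfrac12EF_n^2+O(n^{-1/2})\big)\longrightarrow e^{-v/2}.
\]
Given $x\in\R^{p+1}$, take $f=x^\top\psi$ and $b=-\alpha x_{p+1}$. Then
$v=x^\top\overline\Sigma x$, and $x^\top R_n/\sqrt n-F_n\to0$ in $L^2$ by
\eqref{R}. So $R_n/\sqrt n\law\mathcal N(0,\overline\Sigma)$ by L\'evy's
continuity theorem. Theorem \ref{consistency2} and Slutsky's lemma finish the
proof.
\end{proof}

\begin{remark}
The case $f=0$ of this proof and \eqref{ito} show that
$n^{-1/2}\int_0^nZ_t\,\delta Y^{(1)}_t\law\mathcal N(0,\sigma^2)$. This is the
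limit theorem that \cite{BEV} quotes from \cite{AM} to define $\sigma^2$, so
$\overline\Sigma$ is the matrix of \cite[Theorem 8]{BEV}. The condition
$\alpha>1$, assumed in Section 3 of the arXiv version of \cite{AM}, is not needed.
\end{remark}

\section{Appendix}

Let $G$ be as in Section 2, and let $\mathcal H$ be the Hilbert space generated by
the step functions on $[0,n]$ under the scalar product \eqref{iso}. The Skorohod
integral is the adjoint of the Malliavin derivative with respect to $G$. For a
deterministic integrand it is the Wiener integral. The only other case that we
meet is the double integral of a bounded measurable kernel,
\[
I_2(K)=\int_0^n\Big(\int_0^nK(u,v)\,dG_u\Big)\delta G_v .
\]
We use only its basic properties, see \cite[Sections 1.1 and 1.3]{N}. The map
$I_2$ is linear, it is unchanged when $K$ is symmetrized, and
\[
I_2(g\otimes g)=\Big(\int_0^ng\,dG\Big)^2-E\Big(\int_0^ng\,dG\Big)^2,\qquad
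EI_2(K)^2\leq2\|K\|^2_{\mathcal H\otimes\mathcal H}.
\]
As $r$ is locally integrable, the last bound shows that bounded pointwise
convergence of kernels implies $L^2$ convergence of their double integrals.

\begin{lemma}\label{itolemma}
The identity \eqref{ito} holds.
\end{lemma}

\begin{proof}
Let $g_t(u)=e^{-\alpha(t-u)}\mathbf 1_{\{u\leq t\}}$, so that
$Z_t=\int_0^ng_t\,dG$ for $t\leq n$. The left side of \eqref{ito} is the double
integral of $g_v(u)$, and hence of its symmetrization, which is almost everywhere
\[
\tfrac12e^{-\alpha|u-v|}=\alpha\int_0^ng_t(u)g_t(v)\,dt+\tfrac12\,g_n(u)g_n(v).
\]
This equality is checked by integrating $e^{-\alpha(2t-u-v)}$ over
$\max(u,v)\leq t\leq n$. Now apply $I_2$ and use
$I_2(g_t\otimes g_t)=Z_t^2-EZ_t^2$. The integral in $t$ commutes with $I_2$,
because its Riemann sums converge boundedly and pointwise and
$t\mapsto Z_t^2-EZ_t^2$ is continuous.
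\end{proof}

\begin{lemma}\label{cf}
Suppose that $\int_0^nc(s,t)\,dt\leq\ell$ for all $s\in[0,n]$. Let $F=N+bV_n$,
where $N$ is a Wiener integral with respect to $G$ and $b\in\R$. Then
\[
Ee^{iF}=\exp\big(-\tfrac12EF^2+\zeta\big)\qquad\text{for some $\zeta\in\mathbb C$ with}
\quad|\zeta|\leq|b|\,\ell\,EF^2 .
\]
\end{lemma}

\begin{proof}
The integral operator with kernel $c$ on $L^2[0,n]$ is compact, symmetric and
nonnegative. Let $(u_j)_{j\geq1}$ be an orthonormal basis of eigenfunctions, with
eigenvalues $\lambda_j\geq0$. From $2|u_j(s)u_j(t)|\leq u_j(s)^2+u_j(t)^2$ we get
\[
\lambda_j=\int_0^n\!\!\int_0^nc(s,t)u_j(s)u_j(t)\,ds\,dt\leq\ell .
\]
The variables $\int_0^nZ_tu_j(t)\,dt$ are jointly Gaussian and uncorrelated, with
variances $\lambda_j$. Discard those with $\lambda_j=0$ and write the others as
$\sqrt{\lambda_j}\,\xi_j$. Parseval's identity gives
$\int_0^nZ_t^2dt=\sum_j\lambda_j\xi_j^2$, so $V_n=\sum_j\lambda_j(\xi_j^2-1)$.
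Project $N$ onto the $\xi_j$, and write the Gaussian remainder, if there is one,
as $d_0\xi_0$ with $E\xi_0^2=1$. With $l_0=0$ and $l_j=b\lambda_j$, we obtain the
$L^2$ convergent series
\[
F=\sum_j\big(d_j\xi_j+l_j(\xi_j^2-1)\big),\qquad
EF^2=\sum_j(d_j^2+2l_j^2),\qquad|l_j|\leq|b|\,\ell,
\]
in which the $\xi_j$ are independent and standard normal.

For one term, completing the square gives $Ee^{i(d\xi+l(\xi^2-1))}=e^{z(d,l)}$
with
\[
z(d,l)=-\frac{d^2}{2(1-2il)}-il-\frac12\log(1-2il)
=-\frac{d^2}{2(1-2il)}-\int_0^l\frac{2y}{1-2iy}\,dy .
\]
Since $|(1-2iy)^{-1}-1|\leq2|y|$ for real $y$,
\[
\big|z(d,l)+\tfrac12(d^2+2l^2)\big|\leq|l|\,d^2+\tfrac43|l|^3\leq|l|\,(d^2+2l^2).
\]
By independence $Ee^{iF}=\exp\sum_jz(d_j,l_j)$, and summing the last bound over
$j$ proves the lemma.
\end{proof}

\end{document}
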